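# On Imitation in Polynomial Time under Arbitrary Shift of Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider imitation in a contextual MDP whose context is observed online, is missing from the expert data, and has an unknown, shifted distribution in that data. Earlier work placed this problem between two extremes: impossible when transitions ignore the context, and easy when rewards do. We revise both.

First, we prove that the impossibility is unstable. After a small random perturbation of any environment with $K$ contexts and sufficiently many states $S$, the expert can be imitated under arbitrary shift, without reward, from demonstrations of length $O(1+\log K/\log S)$. For inverse-polynomial perturbations our algorithm runs in polynomial time. The length, and the exponent of the perturbation size in the sample complexity, are optimal up to constant factors.

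Second, we refute the claimed sufficiency of context-free rewards and determine what can be guaranteed instead. If the expert has value $v$ and the shift has density ratio at most $\Gamma$, a convex program attains value $v^2/(v+\Gamma-1)$. This is the best possible guarantee as the discount factor tends to one.

## 1 Introduction

Experts often act on information that is never recorded. A caregiver adapts to a patient's impairment, yet the log contains only states and actions. A learning agent may observe such features once deployed, but it then meets a different population from the one in the log. Can it still learn what the expert would do?

Tennenholtz et al. (2021) formalized this question with contextual MDPs and proposed a spectrum of difficulty. At one end, transitions are independent of the context, and the data cannot separate an optimal policy from a catastrophic one (their Theorem 2). At the other end, rewards are independent of the context, and matching the expert's stationary distribution was claimed to be optimal under any shift (their Theorem 3). For the cases in between they suggested recovering contexts from trajectories, and left the analysis open.

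Two natural approaches fail close to the first end. Identifying the context of each trajectory from its transitions needs length at least of order $1/\sigma$ when the dynamics of different contexts differ by $\sigma$. Unmixing single transitions by linear algebra needs no more contexts than states. Statistics of several consecutive transitions could avoid both limits. However, they involve the unknown expert policy, which itself depends on the context and on its dynamics.

Our contributions are the following. (1) We show that a linear program imitates the expert under arbitrary shift in every slightly perturbed environment (Theorem 1). When the number of contexts is polynomial in the number of states, demonstrations of constant length suffice, however small the perturbation. (2) We prove matching lower bounds on the length and on the exponent of the sample complexity (Theorem 2). (3) We give a counterexample to the sufficiency of context-free rewards, and replace that claim by a sharp guarantee (Theorem 3).

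## 2 Preliminaries

**Online Environment.** A contextual MDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and contexts $\mathcal X$, of sizes $S$, $A\ge2$ and $K$. An episode draws $x\sim\rho_o$ and $s_0\sim\nu(\cdot|x)$, and then evolves by $P(s'|s,a,x)$. We write $P_x$ for the kernel of context $x$. The learner observes $x$ but never observes the reward $r(s,a,x)\in[0,1]$. A stationary Markov policy $\pi(a|s,x)$ has value
$$v(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t,x),$$
and $v^*=\max_\pi v(\pi)$. Its marginalized stationary distribution is $d^\pi_\rho(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, where $x\sim\rho$.

**Expert Data with Unobserved Confounders.** The learner receives $n$ independent trajectories $\tau_i=(s^i_0,a^i_0,\dots,s^i_H,a^i_H)$ of a stationary Markov expert $\pi^*$. Their contexts are drawn from an unknown distribution $\rho_e$ and then deleted. We assume $\mathrm{Supp}(\rho_o)\subseteq\mathrm{Supp}(\rho_e)$, and that the learner knows some $\Gamma$ with $\rho_o\le\Gamma\rho_e$. The shift is otherwise arbitrary. In particular, the data may contain contexts that never occur online.

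**Smoothed Environments.** We use smoothed analysis (Spielman and Teng, 2004). Fix a state $s^\circ$, whose transition probabilities serve to normalize the kernel.

**Definition 1 (Smooth Kernel).** A random kernel $P$ is *$p$-smooth* if all its entries are at least $p$, and the entries $P(s'|s,a,x)$ with $s'\ne s^\circ$ are independent and have densities bounded by $1/p$.

Every kernel $\bar P$ is close to a smooth one. For $s'\neq s^\circ$, draw $Q(s'|s,a,x)$ independently and uniformly from $[\frac1{2S},\frac1S]$, and give the remaining mass to $s^\circ$. Then
$$P=(1-\sigma)\bar P+\sigma Q \tag{1}$$
is $\frac{\sigma}{2S}$-smooth.

The expert acts in the perturbed environment, so its policy depends on the perturbation.

**Assumption 1 (Adapted Expert).** For each $x$, the policy $\pi^*(\cdot|\cdot,x)$ is an arbitrary measurable function of $P_x$.

This holds for the optimal policy of any reward fixed before the perturbation, with ties broken in a fixed order. It also allows stochastic and suboptimal experts. The initial distribution $\nu$ is fixed, while $\rho_o$ and $\rho_e$ may be chosen after $P$ is drawn.

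## 3 Imitation Learning in Smoothed Environments

In this section the reward may depend on the context in any way, and the learner does not know $P$. Throughout,
$$\ell=\left\lceil\frac{2\log(2K)}{\log S}\right\rceil .$$

### 3.1 Signed Corrective Trajectory Sampling

The corrective trajectory sampling of Tennenholtz et al. (2021) reweights demonstrations to resemble the learner's current policy. We instead reweight them until they obey the *dynamics* of a chosen context, and we allow negative weights.

Let $H=2\ell+3$, and let $\Omega=(\mathcal S\times\mathcal A)^\ell\times\mathcal S$ be the set of *windows*. A demonstration has a past window and a future window,
$$\omega^-=(s_1,a_1,\dots,s_{\ell+1}),\qquad \omega^+=(s_{\ell+3},a_{\ell+3},\dots,s_{2\ell+3}).$$
Write $\omega^+=(g,s')$, where $g$ ends with the pair $(s,a)$. The *residual* $e_x(\tau)\in\mathbb R^\Omega$ has entry
$$\mathbf 1\{z=s'\}-P_x(z|s,a)$$
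at the window $(g,z)$, and is zero at windows that do not begin with $g$. In context $x$ it has mean zero given the past, whatever the policy.

> **Algorithm 1: Signed Corrective Trajectory Sampling**
>
> 1. **input:** demonstrations $\tau_1,\dots,\tau_n$ and parameters $B,\xi>0$.
> 2. Run $n$ two-step episodes with uniformly random actions. Estimate $P$ from the second transitions, and let $\hat e_x$ be the residual computed from this estimate.
> 3. **for** each $x\in\mathcal X$:
>    - Find $\psi:\Omega\to[-B,B]$ such that the weights $w_i=\psi(\omega_i^-)\mathbf 1\{s^i_{\ell+2}=s^\circ\}$ satisfy
>    $$\Big|\tfrac1n\textstyle\sum_i w_i-1\Big|\le\xi,\qquad \Big\|\tfrac1n\textstyle\sum_i w_i\,\hat e_x(\tau_i)\Big\|_\infty\le\xi .$$
>    - Set $\hat\pi(a|s,x)\propto\big[\sum_i w_i\mathbf 1\{(s^i_{\ell+3},a^i_{\ell+3})=(s,a)\}\big]_+$.
> 4. **return** $\hat\pi$, acting uniformly wherever a step above is undefined or infeasible.

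The search for $\psi$ is a linear program, and it uses only the dynamics of $x$. The following theorem is our main result (see Appendix A.1 for proof).

**Theorem 1 [Smoothed Imitation].** *Let $P$ be $p$-smooth, let Assumption 1 hold, and suppose $S\ge1000\,\ell^3$. With probability at least $1-(p/A)^S$ over $P$, the following holds for all $\rho_o\le\Gamma\rho_e$ and all $\epsilon,\delta\in(0,1)$. For suitable $B$ and $\xi$, given*
$$n=(A/p)^{O(\ell)}\cdot\mathrm{poly}\Big(\Gamma,\frac1\epsilon,\frac1{1-\gamma},\log\frac1\delta\Big)$$
*demonstrations of length $H=2\ell+3$, Algorithm 1 runs in time $\mathrm{poly}(n)$. With probability at least $1-\delta$, its output satisfies $|v(\hat\pi)-v(\pi^*)|\le\epsilon$ for every reward function.*

In model (1), if $A$ and $1/\sigma$ are polynomial in $S$, then $(A/p)^{O(\ell)}=(KS)^{O(1)}$. The algorithm is then polynomial in all parameters. The condition on $S$ allows up to $\exp(cS^{1/3})$ contexts, for an absolute constant $c>0$. The length $H$ does not depend on $\sigma$, on the shift, on the accuracy or on a mixing time.

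The theorem applies even when $\bar P$ and $\nu$ ignore the context. In that case, the trajectory laws of a given policy in any two contexts are within $H\sigma$ in total variation. Imitation thus succeeds although the transitions of a single demonstration say almost nothing about its context.

The proof shows that the window laws of different contexts are far from linearly dependent. Independence of the past laws gives weights that isolate $x$. Independence of the expected residuals shows that every solution of the linear program isolates $x$. The difficulty is that the expert can adapt its action probabilities at every state to the perturbation. We therefore need an anti-concentration bound strong enough for a union bound over all policies of a context. Lemma 1 provides one.

### 3.2 Catastrophic Imitation from Short Demonstrations

We next show that catastrophic imitation does not require context-independent transitions. It occurs in *every* environment once the demonstrations are too short (see Appendix A.1 for proof).

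**Theorem 2 [Necessity].** *Let $P$ be any random or deterministic kernel. Assume one of the following.*

*(a) $K\ge8S^{H+1}$. In this case put $\Delta=0$.*

*(b) $P=(1-\sigma)\bar P+\sigma Q$ for some kernel $Q$, both $\bar P$ and $\nu$ are independent of the context, and $K\ge4(2S^2+1)^j$ for an integer $j\ge0$. In this case put $\Delta=(H\sigma)^{j+1}$.*

*Then there are two rewards, fixed before $P$ is drawn, with the following properties. Each has a deterministic optimal expert of value $1$, and the two values of any policy sum to at most $1$. With probability at least $1-e^{-K/8}$, there is a distribution $\rho_o=\rho_e$ under which the two experts' demonstration laws are within $\Delta$ in total variation.*

By (a), length $\log(K/8)/\log S-1$ is insufficient, while Theorem 1 uses at most $4\log(2K)/\log S+5$. By (b), reaching error below $1/2$ with probability $2/3$ requires $n\ge\frac13(H\sigma)^{-(j+1)}$. The exponent of $1/\sigma$ must therefore grow linearly with $\log K/\log S$, as it does in Theorem 1.

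**Remark 1.** The same proof shows that, already for $K\ge8S$, the two experts can be given equal marginalized stationary distributions. Methods that use only this distribution cannot achieve the guarantee of Theorem 1.

## 4 Imitation Learning with Context-Free Reward

We turn to the other end of the spectrum, where $r(s,a,x)=r(s,a)$ and the expert is optimal. The environment is now arbitrary, and the learner knows $P$, $\nu$ and $\rho_o$.

Tennenholtz et al. (2021) define the ambiguity set $\Upsilon_{\pi^*}$ as the set of deterministic policies $\pi$ with $d^\pi_{\rho_o}=d^{\pi^*}_{\rho_e}$. Their Theorem 3 states that all such policies are optimal. Writing $V^*(x)$ for the optimal value in context $x$, the matching condition in fact gives
$$v^*-v(\pi)=\sum_x\big(\rho_o(x)-\rho_e(x)\big)V^*(x).$$
This vanishes without shift, or when $V^*$ is constant, but not in general. The data cannot tell whether the expert chose an outcome or was forced into it.

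To obtain the best guarantee, we use corrective trajectory sampling with two changes: the weights are capped, and they maximize the empirical likelihood.

> **Algorithm 2: Capped Corrective Trajectory Sampling**
>
> 1. **input:** demonstrations, $\Gamma$ and $\epsilon\in(0,1)$. Put $\xi=\epsilon/4$ and $\Gamma'=\Gamma/(1-\xi)$.
> 2. Let $d_i(s,a)=(1-\gamma)\sum_{t\le H}\gamma^t\mathbf 1\{(s_t^i,a_t^i)=(s,a)\}$.
> 3. Maximize $\sum_i\log w_i$ over probability vectors $w$ and policies $\pi$, subject to
> $$\max_i w_i\le\Gamma'/n,\qquad\Big\|\textstyle\sum_iw_id_i-d^\pi_{\rho_o}\Big\|_1\le\xi .$$
> 4. **return** the policy $\hat\pi$ of a maximizer.

Written in terms of the stationary distributions of the $K$ contexts, this is a convex program of polynomial size. The next theorem shows that its guarantee is sharp (see Appendix A.2 for proof).

**Theorem 3 [Price of Covariate Shift].** *Assume the reward is context-free and $\rho_o\le\Gamma\rho_e$.*

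*(a) Let $H\ge\log(16/\epsilon)/(1-\gamma)$ and $n\ge C\Gamma(SA+\log(1/\delta))/\epsilon^2$, where $C$ is an absolute constant. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$v(\hat\pi)\ \ge\ \frac{(v^*)^2}{v^*+\Gamma-1}-\epsilon ,$$
*where $0/0=0$.*

*(b) For every $\Gamma>1$ and a dense set of values $v^*\in(0,\gamma]$, there is a finite family of instances with optimal value $v^*$ such that every learner, even with unlimited data, satisfies*
$$\mathbb E\,v(\hat\pi)\ \le\ \frac{(v^*)^2}{v^*+\gamma(\Gamma-1)}$$
*on one of them.*

*(c) There is an instance with $\Gamma=3$ in which $\Upsilon_{\pi^*}$ contains a policy of value $v^*/3<v^*$.*

The bounds in (a) and (b) coincide as $\gamma\to1$. In that limit the worst-case loss from covariate shift is exactly $1-1/\Gamma$.

## 5 Related Work

**Imitation with Unobserved Confounders.** Our model, and the idea of correcting the data by weighting whole trajectories, are due to Tennenholtz et al. (2021). Zhang et al. (2020) give a graphical criterion for imitability, and Etesami and Geiger (2020) study recordings that differ from the expert's view. Swamy et al. (2022) and Vuorio et al. (2022) consider a learner that must infer the context from its own history. Balazadeh et al. (2024) use confounded demonstrations as a prior for learning with reward. We know of no earlier polynomial-time guarantee for our setting with short demonstrations and many more contexts than states.

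**Mixtures of Markov Chains.** Gupta et al. (2016) recover such mixtures from three-step trails, under rank conditions that limit $K$ to order $S$. Kausik et al. (2023) cluster trajectories of separated MDPs at length of order $K^{3/2}$ times the mixing time. Lee et al. (2026) give near-optimal clustering error rates. These works are fully offline, so they recover components only up to relabeling. Allman et al. (2009) prove generic identifiability of related latent models from logarithmically many observations. Using the past and the future as two views of a confounder comes from proximal inference (Miao et al., 2018; Tennenholtz et al.,2020). Those arguments assume rank conditions, whereas we prove the ones we need.

**Smoothed Analysis.** The closest technical work is that of Bhaskara et al. (2014), who prove robust linear independence of perturbed tensor products through leave-one-out distances. We follow that reduction, and our recursion is in the spirit of the echelon trees of Anari et al. (2018). Bhaskara et al. (2019) treat overcomplete hidden Markov models. In our problem an expert also selects and rescales the random factors after seeing them. We handle this with a log-determinant recursion that gives a much smaller failure probability.

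**Reweighting.** The objective of Algorithm 2 is Owen's (1988) empirical likelihood. Its analysis starts from the first-order condition for log-optimal portfolios (Bell and Cover, 1980).

## 6 Conclusion

We showed that a weak random dependence of the dynamics on the context permits efficient imitation under arbitrary shift, from demonstrations of optimal length up to a constant factor. A context-free reward does not by itself permit this, and we determined what it does guarantee. Theorem 1 relies on a perturbation that makes every transition possible, and on a stationary Markov expert. Extending it to perturbations that preserve a sparse transition graph remains open.

## Appendix A: Missing Proofs

### A.1 Proofs for Section 3

Theorem 1 rests on two lemmas. All distances to subspaces are Euclidean.

**Lemma 1 [Path Anti-Concentration].** *Let $L_0,\dots,L_\ell$ be disjoint sets of size $m$, where $4$ divides $m$. For $s\in L_{j-1}$ and $s'\in L_j$, let $M(s,s')$ be independent real random variables with densities at most $D$. For $s\in L_j$, define $u(s)\in\mathbb R^{L_{j+1}\times\dots\times L_\ell}$ by*
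$$u(s)=1\quad(j=\ell),\qquad u(s)=\big(M(s,s')\,u(s')\big)_{s'\in L_{j+1}}\quad(j<\ell).$$
*For each $s\in L_0$, assume $\|u(s)\|_2\le1$, and let $W_s$ be a fixed subspace of dimension at most $K$. Suppose $(m/2)^\ell\ge2K$. Then for every $\zeta\in(0,1)$,*
$$\Pr\Big[\max_{s\in L_0}\mathrm{dist}(u(s),W_s)<\tfrac12\zeta^{2\ell}\Big]\le\ell\,2^m\big(m^\ell(2D\zeta)^{m/4}\big)^{m/4}.$$

*Proof.* **Step 1: a deterministic tree of matrices.** A node of depth $j$ is a path $z=(z_0,\dots,z_j)$ with $z_i\in L_i$. We assign to it a matrix $C_z\succeq I$ indexed by $L_{j+1}\times\dots\times L_\ell$. For a root $s\in L_0$, put
$$C_s=I+\lambda\Pi_s,\qquad 1+\lambda=4\zeta^{-4\ell},$$
where $\Pi_s$ is the orthogonal projection onto $W_s$. Then $\log\det C_s\le K\log(1+\lambda)$.

Given $C_z$, split it into blocks indexed by $s'\in L_{j+1}$ in a fixed order. Let $C_{zs'}$ be the diagonal blocks of its block $LDL^\top$ factorization. Each is a Schur complement in a principal submatrix of $C_z$, so $C_{zs'}\succeq I$. The factorization gives
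$$\sum_{s'}\log\det C_{zs'}=\log\det C_z$$
and, for any block vector $y=(y_{s'})$,
$$y^\top C_z^{-1}y=\sum_{s'}(y_{s'}-b_{s'})^\top C_{zs'}^{-1}(y_{s'}-b_{s'}),\tag{2}$$
where $b_{s'}$ is a linear function of the blocks of $y$ that precede $s'$.

Keep all roots. Below each kept node, keep the $m/2$ children of smallest log-determinant. Log-determinants are nonnegative, so a kept child has at most $2/m$ times that of its parent. Since $(m/2)^\ell\ge2K$, at each kept leaf the scalar $C_z$ satisfies
$$C_z\le\sqrt{1+\lambda}=2\zeta^{-2\ell}.$$

**Step 2: one node.** Put $E_z=u(z_j)^\top C_z^{-1}u(z_j)$. Call a kept node of depth $j$ *good* if $E_z\ge\frac12\zeta^{4\ell-2j}$. All kept leaves are good.

Fix $j<\ell$, and condition on all rows $M(s,\cdot)$ with $s$ in layers after $L_j$. This determines the vectors $u(s')$ for $s'\in L_{j+1}$, and which nodes of depth $j+1$ are good. Let $z$ be a kept node of depth $j$ with at least $m/4$ good children. Reveal the row $M(z_j,\cdot)$ in the block order, and apply (2) to $y=u(z_j)$.

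The term of a good child $s'$ is a nonnegative quadratic in $M(z_j,s')$ with leading coefficient $E_{zs'}$. It is therefore at least $E_{zs'}(M(z_j,s')-t_{s'})^2$, where $t_{s'}$ is determined by the entries already revealed. If $z$ is not good, then $|M(z_j,s')-t_{s'}|<\zeta$ for every good child. This has conditional probability at most $(2D\zeta)^{m/4}$.

**Step 3: one layer.** Call $s\in L_j$ *bad* if some kept node ending at $s$ has at least $m/4$ good children but is not good. Under the conditioning of Step 2, this event depends only on the row $M(s,\cdot)$, and has probability at most $m^\ell(2D\zeta)^{m/4}$. The rows are independent. Hence $L_j$ contains $m/4$ or more bad elements with probability at most
$$2^m\big(m^\ell(2D\zeta)^{m/4}\big)^{m/4}.$$

Suppose this happens in none of the layers $L_0,\dots,L_{\ell-1}$. We claim that every kept node ending at a non-bad element is good. This is true at the leaves. A kept internal node has $m/2$ kept children, which end at distinct elements. At least $m/4$ of these elements are not bad, so by induction at least $m/4$ children are good. The node is then good unless it ends at a bad element, which proves the claim.

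Thus some root $s$ is good, and
$$\tfrac12\zeta^{4\ell}\le E_s=\mathrm{dist}(u(s),W_s)^2+\frac{\|\Pi_su(s)\|_2^2}{1+\lambda}\le\mathrm{dist}(u(s),W_s)^2+\tfrac14\zeta^{4\ell}.\qquad\blacksquare$$

Write $\Pr_y$ and $\mathbb E_y$ for the law and expectation of an expert trajectory in context $y$. Define vectors in $\mathbb R^\Omega$ by
$$F_y(\omega)=\Pr\nolimits_y\big(\omega^-=\omega,\ s_{\ell+2}=s^\circ\big),\qquad G_{x,y}=\mathbb E_y\big[e_x(\tau)\mid s_{\ell+2}=s^\circ\big].$$
Note that $G_{x,x}=0$. Put $\kappa=p/A$ and $\eta=\kappa^{18\ell}$. Since $p\le1/S$, we have $SA\le1/\kappa$.

**Lemma 2 [Robust Independence].** *Under the assumptions of Theorem 1, with probability at least $1-\kappa^S$, for all $y$ and all $x\ne y$,*
$$\mathrm{dist}\big(F_y,\mathrm{span}\{F_{y'}:y'\ne y\}\big)\ge\eta,\qquad\mathrm{dist}\big(G_{x,y},\mathrm{span}\{G_{x,y'}:y'\ne y\}\big)\ge\eta .$$

*Proof.* Let $m=4\lfloor(S-1)/(4(\ell+1))\rfloor$, and choose disjoint sets $L_0,\dots,L_\ell\subseteq\mathcal S\setminus\{s^\circ\}$ of size $m$. From $S\ge1000\ell^3$ we get
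$$m\ge\frac S{3\ell}\ge333\ell^2,\qquad (m/2)^\ell\ge S^{\ell/2}\ge2K.$$

There are $K^2$ inequalities to prove. Fix one of them, and condition on all kernels other than $P_y$. By Assumption 1, the span in that inequality is now a fixed subspace $W$ of dimension at most $K$.

For $\omega=(z_0,c_0,\dots,z_{\ell-1},c_{\ell-1},z_\ell)$, the Markov property gives
$$F_y(\omega)=\alpha(z_0)\,\beta(z_\ell)\prod_{j<\ell}\pi^*(c_j|z_j,y)\,P_y(z_{j+1}|z_j,c_j).\tag{3}$$
Here $\alpha(z)=\Pr_y(s_1=z)$ and $\beta(z)=\sum_a\pi^*(a|z,y)P_y(s^\circ|z,a)$, and both lie in $[p,1]$. The entry $G_{x,y}(\omega)$ has the same form, with three changes:

- $\alpha(z)=\Pr_y(s_{\ell+3}=z\mid s_{\ell+2}=s^\circ)$, which is still at least $p$;
- $\beta\equiv1$;
- the last factor $P_y$ is replaced by $P_y-P_x$.

**Fixed actions and scalings.** Fix an action $a(s)$ and a number $\theta(s)\in[\kappa,1]$ for each $s\in\bigcup_jL_j$. Between consecutive layers put
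$$M(s,s')=\theta(s)\,P_y(s'|s,a(s)),$$
with an additional factor $\theta(s')$ when $s'\in L_\ell$. In the case of $G_{x,y}$, also replace $P_y$ by $(P_y-P_x)/2$ when $s'\in L_\ell$.

These variables are independent, with densities at most $D=2\kappa^{-3}$. Each row has $\ell_1$ norm at most $1$, so $\|u(s)\|_2\le\|u(s)\|_1\le1$. Let $W_s$ be the projection of $W$ onto the coordinates with $z_0=s$, $z_j\in L_j$ and $c_j=a(z_j)$.

Apply Lemma 1 with $\zeta=\kappa^8$. We have $2D\zeta\le\kappa^4$, and so $m^\ell(2D\zeta)^{m/4}\le\kappa^{m-\ell}\le\kappa^{m/2}$. Therefore
$$\max_{s\in L_0}\mathrm{dist}(u(s),W_s)\ge\tfrac12\kappa^{16\ell}\tag{4}$$
except with probability $\ell2^m\kappa^{m^2/8}$.

**All actions and scalings.** Discretize $[\kappa,1]$ with spacing $h=\kappa^{16\ell}/(4(\ell+1))$. Rounding $\theta$ to this grid changes each $u(s)$ by at most $(\ell+1)h=\frac14\kappa^{16\ell}$ in $\ell_1$ norm, and does not change $W_s$. The number of pairs $(a,\theta)$ on the grid is at most
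$$(2A/h)^{(\ell+1)m}\le\kappa^{-17\ell(\ell+1)m}\le\kappa^{-34\ell^2m}.$$
Moreover, $K^2\ell2^m\le\kappa^{-2m}$. A union bound over the grid and the $K^2$ inequalities gives failure probability at most
$$\kappa^{\,m(m/8-34\ell^2-2)}\le\kappa^{3\ell m}\le\kappa^S.$$
Outside this event, (4) holds for *all* $(a,\theta)$, with $\frac14$ in place of $\frac12$.

**The actual expert.** Let $a(s)$ be a most likely action of $\pi^*(\cdot|s,y)$. Take $\theta(s)=\pi^*(a(s)|s,y)\ge1/A$ on $L_0,\dots,L_{\ell-1}$, and $\theta=\beta$ on $L_\ell$. By (3), the restriction of $F_y$ to the coordinates defining $W_s$ is $\alpha(s)u(s)$. For $G_{x,y}$ it is $2\alpha(s)u(s)$. Restricting coordinates cannot increase distances, so the distance to $W$ is at least $p\kappa^{16\ell}/4\ge\eta$. $\blacksquare$

**Proof of Theorem 1.** Assume the event of Lemma 2, which does not involve $\rho_o$ or $\rho_e$. Set
$$B=\frac{2K\Gamma}{\epsilon\eta},\qquad t=\frac{\epsilon(1-\gamma)p}{8A},\qquad\xi=\frac{t\eta}{2K\sqrt{|\Omega|}} ,$$
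and note that $2\xi\le t$. Call $x$ *frequent* if $\rho_o(x)\ge\epsilon/(2K)$. The other contexts have total online probability at most $\epsilon/2$.

**Step 1: sampling error.** We require two events:

- the empirical law of the demonstrations is within $\xi/(2B)$ of their true law in $\ell_1$ norm;
- for every frequent $x$, each entry of $P_x$ is estimated to within $\xi/(2B)$.

A demonstration takes at most $(SA)^{2\ell+4}$ values. For frequent $x$, each triple $(x,s_1,a_1)$ occurs in an online episode with probability at least $\epsilon\kappa/(2K)$. The quantities $K$, $|\Omega|$ and $1/\eta$ are all $\kappa^{-O(\ell)}$. Standard concentration bounds for empirical distributions therefore give both events with probability $1-\delta$, for $n$ as stated.

On these events, for every frequent $x$ and every $\psi:\Omega\to[-B,B]$, each empirical average in Algorithm 1 is within $\xi$ of its expectation computed with the true residual $e_x$.

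For a given $\psi$, let $w$ be the resulting weight and put $c_y=\rho_e(y)\langle\psi,F_y\rangle$. Also put
$$q_y(s,a)=\Pr\nolimits_y(s_{\ell+3}=s\mid s_{\ell+2}=s^\circ)\,\pi^*(a|s,y).$$
Given the context and $s_{\ell+2}$, the past and the future are independent. Hence
$$\mathbb E\,w=\sum_yc_y,\qquad\mathbb E[w\,e_x]=\sum_{y\ne x}c_yG_{x,y},\qquad\mathbb E\big[w\mathbf 1\{(s_{\ell+3},a_{\ell+3})=(s,a)\}\big]=\sum_yc_yq_y(s,a).\tag{5}$$

**Step 2: the program is feasible.** Fix a frequent $x$, so that $\rho_e(x)\ge\epsilon/(2K\Gamma)$. Let $F_x^\perp$ be the component of $F_x$ orthogonal to all the other $F_y$, and take
$$\psi=\frac{F_x^\perp}{\rho_e(x)\|F_x^\perp\|_2^2}.$$
Lemma 2 gives $\|\psi\|_\infty\le1/(\rho_e(x)\eta)\le B$. Furthermore, $c_x=1$ and $c_y=0$ for $y\ne x$. By (5) and Step 1, this $\psi$ is feasible.

**Step 3: every solution isolates $x$.** For any feasible $\psi$, Step 1 and (5) give
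$$\Big|\sum_yc_y-1\Big|\le2\xi,\qquad\Big\|\sum_{y\ne x}c_yG_{x,y}\Big\|_2\le2\xi\sqrt{|\Omega|}.$$
By Lemma 2, the last norm is at least $\eta|c_y|$ for each $y\ne x$. Thus $\sum_{y\ne x}|c_y|\le t$ and $|c_x-1|\le2t$.

**Step 4: the value.** By Step 1, Step 3 and (5), the weighted empirical frequency of each pair $(s,a)$ is within $3t+\xi\le4t$ of $q_x(s,a)$. The same holds for its positive part. Since $\sum_aq_x(s,a)\ge p$, normalizing gives
$$\mathrm{TV}\big(\hat\pi(\cdot|s,x),\pi^*(\cdot|s,x)\big)\le\frac{4At}p=\frac{\epsilon(1-\gamma)}2\qquad\text{for all }s.$$
Couple the two policies in context $x$. They have diverged by time $k$ with probability at most $(k+1)\epsilon(1-\gamma)/2$. Since $(1-\gamma)\sum_k\gamma^k(k+1)=1/(1-\gamma)$, their values in context $x$ differ by at most $\epsilon/2$, for any reward. The infrequent contexts add at most $\epsilon/2$.

Finally, the algorithm solves $K$ linear programs with $O(|\Omega|)$ variables and constraints each, which gives the running time. $\blacksquare$

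**Proof of Theorem 2.** Fix two actions, $0$ and $1$. Let $\mu^a_x$ be the law of a demonstration in context $x$ when action $a$ is always played.

For $b\in\{\pm1\}^{\mathcal X}$, let $\pi^b$ always play $0$ in contexts with $b_x=1$, and always play $1$ in the others. Let $r^b$ be the indicator of agreeing with $\pi^b$. Then $\pi^b$ is optimal for $r^b$, with value $1$, and $r^b+r^{-b}\le1$. Under a context distribution $\rho$, the demonstration laws of $\pi^b$ and $\pi^{-b}$ differ by
$$\sum_x\rho(x)\,b_x\,(\mu^0_x-\mu^1_x).\tag{6}$$

Let $\Phi_x\in\mathbb R^D$ be any vectors determined by the kernels, with $D\le K/4$. By Gordan's alternative, one of the following holds for each $b$:

- some distribution $\rho$ satisfies $\sum_x\rho(x)b_x\Phi_x=0$;
- some vector $u$ satisfies $b_x\langle u,\Phi_x\rangle>0$ for all $x$.

Homogeneous halfspaces in $\mathbb R^D$ have VC dimension $D$. By the Sauer–Shelah lemma and Hoeffding's inequality, the second case holds for at most $\sum_{i\le D}\binom Ki\le2^Ke^{-K/8}$ sign vectors. Averaging over $b$, there is a fixed $b$ for which the first case holds with probability at least $1-e^{-K/8}$. It remains to choose $\Phi_x$.

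In case (a), take $\Phi_x=\mu^0_x-\mu^1_x$. These vectors are supported on a common set of $2S^{H+1}$ trajectories, and (6) vanishes.

In case (b), let $\Phi_x$ list all monomials of degree at most $j$ in the $2S^2$ entries $Q(s'|s,a,x)$ with $a\in\{0,1\}$. There are at most $(2S^2+1)^j$ such monomials. Generate each transition from $Q$ with probability $\sigma$, and from $\bar P$ otherwise. The part of $\mu^a_x$ that uses $Q$ at most $j$ times is a linear function of $\Phi_x$, and this function is the same for all $x$. This part therefore cancels in (6). The remainder has mass
$$\Pr(\mathrm{Bin}(H,\sigma)>j)\le(H\sigma)^{j+1},$$
which bounds the total variation distance. $\blacksquare$

For Remark 1, take $\Phi_x$ to be the difference between the stationary distributions of the two constant policies in context $x$. These vectors are supported on a common set of $2S$ coordinates.

### A.2 Proofs for Section 4

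**Proof of Theorem 3(a).** We first exhibit a feasible point. For the analysis only, accept demonstration $i$ with probability $\rho_o(x_i)/(\Gamma\rho_e(x_i))$, where $x_i$ is its hidden context. The number accepted is $N\sim\mathrm{Bin}(n,1/\Gamma)$. Given $N$, the accepted demonstrations are independent expert trajectories with context distribution $\rho_o$. Let $w^*$ be uniform on them.

By Chernoff's bound, $N\ge(1-\xi)n/\Gamma$ with probability at least $1-\delta/2$. In that case $w^*_i\le\Gamma'/n$.

The vectors $d_i$ are nonnegative and have $\ell_1$ norm at most $1$. The expected $\ell_1$ deviation of their accepted average from its mean is therefore at most $\sqrt{SA/N}$. By McDiarmid's inequality, except with a further probability $\delta/2$,
$$\Big\|\sum_iw_i^*d_i-d^{\pi^*}_{\rho_o}\Big\|_1\le\sqrt{\frac{SA}N}+\sqrt{\frac{2\log(2/\delta)}N}+\gamma^{H+1}\le\frac\xi2 .$$
Thus $(w^*,\pi^*)$ is feasible. It stays feasible when $w^*$ is mixed with the uniform weights at rate $\xi/4$, so the optimal weights $\hat w$ are all positive.

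The feasible weights form a convex set. First-order optimality of $\hat w$ gives $\sum_iw^*_i/\hat w_i\le n$. With $c=\Gamma'/n$, this reads
$$\sum_iw_i^*\Big(\frac c{\hat w_i}-1\Big)\le\Gamma'-1 .$$
The cap makes every term nonnegative. The inequality is therefore preserved if we multiply term $i$ by $R_i=\langle d_i,r\rangle\in[0,1]$. Put $u=\sum_iw_i^*R_i$. Using $w_i^*\le c$, we obtain
$$\sum_i\frac{(w_i^*)^2R_i}{\hat w_i}\le\sum_i\frac{c\,w_i^*R_i}{\hat w_i}\le u+\Gamma'-1 .$$
The Cauchy–Schwarz inequality now gives
$$\sum_i\hat w_iR_i\ge\frac{u^2}{u+\Gamma'-1}.$$

By feasibility, $u\ge v^*-\xi$ and $v(\hat\pi)\ge\sum_i\hat w_iR_i-\xi$. The function $u^2/(u+\Gamma-1)$ is nondecreasing and $1$-Lipschitz in $u$. For $u\le1$, its derivative in $\Gamma$ is at most $1/\Gamma^2$ in absolute value, so replacing $\Gamma'$ by $\Gamma$ changes it by at most $\xi$. Hence
$$v(\hat\pi)\ge\frac{(v^*)^2}{v^*+\Gamma-1}-3\xi .$$
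The objective is strongly concave in $w$, so a sufficiently accurate numerical solution has weights within $\xi$ of $\hat w$ in $\ell_1$ norm. The total error is then at most $4\xi=\epsilon$. $\blacksquare$

**Proof of Theorem 3(b) and (c).** Take positive integers $k$ and $N$ with $k/N\le1/\Gamma$, and put
$$q=\frac{(\Gamma-1)k}{N-k}.$$
Such numbers $q$ are dense in $(0,1]$.

The environment has a start state, an absorbing null state, and absorbing states indexed by $\mathbb Z_N$. The action set is $\mathbb Z_N$. Let $I_j=\{j,\dots,j+k-1\}\subset\mathbb Z_N$. There are two kinds of contexts, which differ in the transition from the start state.

- In a *choice* context $x\in\mathbb Z_N$, action $a$ leads with probability $q$ to a uniform element of $I_{a+x}$, and otherwise to the null state.
- In a *forced* context $(j,b)\in\mathbb Z_N^2$, every action leads to a uniform element of $\mathbb Z_N\setminus I_j$.

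Let $\rho_o$ be uniform on the choice contexts. Instance $\theta\in\mathbb Z_N$ has the context-free reward $\mathbf 1\{s\in I_\theta\}$, and
$$\rho_e=\frac1\Gamma\,\rho_o+\Big(1-\frac1\Gamma\Big)\mathrm{Unif}\{(\theta,b):b\in\mathbb Z_N\}.$$
At the start state, the expert plays $\theta-x$ in choice context $x$, and plays $b$ in forced context $(j,b)$. It plays $0$ at all other states. This expert is optimal, $\rho_o\le\Gamma\rho_e$, and $v^*=\gamma q$.

In the data, the first action is uniform and independent of the next state. Each state in $I_\theta$ is reached with probability $q/(\Gamma k)$. Each other state of $\mathbb Z_N$ is reached with probability $(\Gamma-1)/(\Gamma(N-k))$. These probabilities are equal by the choice of $q$. Hence neither the data nor the online environment depends on $\theta$.

Every policy reaches $\mathbb Z_N$ with probability $q$ online. Averaged over a uniform $\theta$, the learner's value is therefore
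$$\gamma q\,\frac kN=\frac{\gamma q^2}{q+\Gamma-1}=\frac{(v^*)^2}{v^*+\gamma(\Gamma-1)} .$$
This proves (b).

For (c), take $\Gamma=N=3$ and $k=1$, so that $q=1$ and $v^*=\gamma$. Consider the deterministic policy that plays $x$ at the start state of choice context $x$, and $0$ everywhere else. Under $\rho_o$, its first action is uniform, and so is its next state $2x \bmod 3$. Its marginalized stationary distribution thus equals $d^{\pi^*}_{\rho_e}$, so it belongs to $\Upsilon_{\pi^*}$. Its value is $\gamma/3$. $\blacksquare$
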